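# The Cost of Order Preservation in Consensus Tracking under Binary-valued Communication: A Cube-Root Depth Law on Directed Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately order-preserving controllers can track a time-varying leader over binary-valued links with independent Gaussian noise. A controller is order-preserving if, after a start-up period, a report that a neighbor is higher never lowers the follower's later states. The algorithms of Wang, Qiu, Lu and Zhao are of this kind (the constant-gain one for small gains). On a directed tree of depth $d$, the best worst-case mean square error in this class is governed by $\Lambda_d=(d\ln^2(d+1))^{1/3}$. Two scenarios are treated. (1) If the change rate of the reference state is at most $k^{-1-\varepsilon}$, the asymptotic error is $\Lambda_d^{2/3}k^{-2(1+\varepsilon)/3}$ for $\varepsilon<1/2$ and $\Lambda_d/k$ for $\varepsilon\ge1/2$. (2) If the reference state is bounded with change rate at most $\delta\le cd^{-5}$, the error is $(\delta\Lambda_d)^{2/3}$. The lower and upper bounds agree within a factor $O(3^{\log^*d})$. The lower bounds allow arbitrary memory, nonlinearity and time variation. The upper bounds come from an explicit algorithm that knows the tree and uses a shared random clock offset. Finally, an example shows that the depth dependence becomes polylogarithmic if only the leader's children are exempted from order preservation.

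**Index Terms.** Consensus tracking, binary-valued communication, monotone systems, lower bounds.

## I. Introduction

In a leader-following multi-agent system, most agents learn about the leader only by watching other followers. The state of a follower therefore has two tasks: it must stay near the reference, and it must carry information to the agents behind it. These tasks compete in a deep network.

The growth of errors with network size is well studied for linear feedback. Bamieh et al. [1] found dimension-dependent limits of local controllers, and Lin [2] computed the variance of followers on directed lattices. Farnam and Sarlette [3] proved a string instability result for homogeneous nonlinear controllers with relative measurements. General relays are studied in information theory. Polyanskiy and Wu [4] showed that power-constrained Gaussian relays lose all information, but only at a logarithmic rate in the number of hops. Rajagopalan and Schulman [5] showed that a bit can cross a noisy line at positive speed, and Ling and Scarlett [6] achieved this with nested majority votes.

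Under binary-valued communication, consensus can be reached by combining a recursive projection estimator with a consensus law [7]. The closest work is that of Wang, Qiu, Lu and Zhao [8], who extended this design to a moving leader. Their algorithm for a convergent reference state (CRS) has a mean square error bound of at best $O(k^{-\varepsilon})$ when the change rate is $k^{-1-\varepsilon}$, $0<\varepsilon<1$. Their algorithm for a bounded reference state (BRS) keeps the error bounded. No lower bound is given there.

Both algorithms are monotone systems in the sense of Angeli and Sontag [9] once their gains are small. This property survives many natural refinements, including agent-dependent gains, averaging, saturation and median filtering. This paper asks how far all such refinements can go. To our knowledge, no depth-dependent lower bound was known for this class. The contributions are as follows.

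1. On a directed tree of depth $d$, every order-preserving protocol pays a polynomial factor in $d$. The factor is at least $d^{1/3}\ln^{2/3}d$ for a constant reference and $d^{2/9}\ln^{4/9}d$ for a slowly moving one. The main observation is that order preservation turns a second-moment bound on errors into a third-moment bound on the signals that carry information.
2. An order-preserving algorithm with a shared random offset attains these bounds within a factor $O(3^{\log^*d})$, where $\log^*$ is the iterated logarithm. Hence both the power of $d$ and the power of $\ln d$ are exact. The algorithm also improves the rate $k^{-\varepsilon}$ of [8] to $k^{-\min\{1,2(1+\varepsilon)/3\}}$.
3. The polynomial factor is caused by order preservation. On a path, one follower that violates it reduces the factor to a polylogarithmic one.

The exponents of $k$ and $\delta$ come from the classical balance of bias and variance [10]. The new content is the dependence on $d$.

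Section II states the problem. Sections III and IV treat convergent and bounded reference states. Section V gives the example, and Section VI concludes.

## II. Problem Formulation

As in [8], there are $n$ followers and a leader with state $x_{n+1}=r$:
$$x_i(k+1)=x_i(k)+u_i(k),\qquad r(k+1)=r(k)+f(k),\qquad k\ge1 .$$
From each neighbor $j\in\mathcal N_i$, follower $i$ receives the bit
$$Z_{ij}(k)=I_{\{x_j(k)+\xi_{ij}(k)>\mathcal B_{ij}\}},$$
where the thresholds are fixed and $|\mathcal B_{ij}|\le\mathcal B$. This is the complement of the bit used in [8].

**Assumption 1.** The topology has a directed spanning tree of depth $d$ rooted at the leader.

**Assumption 1′.** The topology is a directed tree of depth $d$ rooted at the leader.

**Assumption 2.** The noises $\xi_{ij}(k)$ are independent $N(0,\sigma^2)$ variables with distribution function $\mathcal F$.

Upper bounds use Assumption 1, and lower bounds use Assumption 1′.

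A *protocol* specifies each $x_i(k)$ as a function of the bits received by $i$ before time $k$ and of a seed $\omega$. The seed is a discrete random variable, shared by all followers and independent of the noises. The functions may depend on the topology, the thresholds, $\sigma$ and the class $\mathcal C$ of admissible references. The tracking error is
$$\mathcal E(k)=\sup_{r\in\mathcal C}\ \max_{i\le n}E\big(x_i(k)-r(k)\big)^2 .$$

**Definition 1.** A protocol is *order-preserving* if there is a time $k_0$ with the following property. For each value of the seed and of the bits received before $k_0$, every $x_i(k)$ is a nondecreasing function of the remaining bits.

The algorithms of [8] have the form
$$\hat x_{ij}(k)=\Pi_{\mathcal W}\big\{\hat x_{ij}(k-1)+\beta_k\big(\mathcal F(\mathcal B_{ij}-\hat x_{ij}(k-1))-1+Z_{ij}(k)\big)\big\},$$
$$u_i(k)=-\gamma_k\sum_{j\in\mathcal N_i}\big(x_i(k)-\hat x_{ij}(k)\big),$$
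where $\Pi_{\mathcal W}$ is the projection onto $[-\mathcal W,\mathcal W]$. CRS uses $\beta_k=\beta/k$ and $\gamma_k=1/(k+1)$. BRS uses $\beta_k=\beta$ and $\gamma_k=1/N$.

**Proposition 1.** CRS is order-preserving for every $\beta>0$. BRS is order-preserving if $0<\beta\le1/\mathcal F'(0)$ and $N\ge\max_i|\mathcal N_i|$.

*Proof.* Once $\beta_k\mathcal F'(0)\le1$, the new estimate is nondecreasing in the old estimate and in $Z_{ij}(k)$. Once $\gamma_k|\mathcal N_i|\le1$, the new state is a convex combination of the old state and the estimates. ∎

Throughout, $c$ and $C$ denote positive constants that depend only on $\sigma$, $\mathcal W$ and $\mathcal B$, and
$$\Lambda_d=\big(d\ln^2(d+1)\big)^{1/3}.$$

## III. The Reference State Is Asymptotically Convergent

**Assumption 3.** For a given $\varepsilon>0$, the class $\mathcal C$ consists of all references with $|r(k)|\le\mathcal W$ and $|f(k)|\le k^{-1-\varepsilon}$.

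We first give the algorithm. Coarsely rounded values can be relayed quickly, and many shifted roundings together determine a fine value. Shifted quantizers are familiar from multiple description coding [11]. The relay is a median version of the nested scheme of [6], with rapidly growing block sizes.

Put $\alpha^*=20+3\log_2d$, $\alpha_0=20$ and $b_0=L_0=1$. While $\alpha_l<\alpha^*$, define
$$h_l=\min\{2^{\alpha_l/4-3},\,2\lceil\alpha^*/\alpha_l\rceil\},\quad \alpha_{l+1}=\tfrac12h_l\alpha_l,\quad b_{l+1}=(2h_l-1)b_l,\quad L_{l+1}=4h_lL_l .$$
Each $h_l$ is an even integer, at least $4$. Let $\rho$ be the first index with $\alpha_\rho\ge\alpha^*$, and let $b=b_\rho$.

We have $\alpha_{l+1}/4\ge2^{\alpha_l/4}$ for $2\le l\le\rho-2$, so $\rho\le\log^*d+C$. Also $\alpha_\rho\le2\alpha^*$ and $b_{l+1}/\alpha_{l+1}\le4b_l/\alpha_l$. Therefore
$$b\le C\,4^{\log^*d}\ln(d+1),\qquad b_l/L_l\le2^{-l}. \tag{1}$$
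Set
$$R=\lceil(d/b)^{1/3}\rceil,\qquad M=2d+Rb,\qquad \bar\Lambda=(db^2)^{1/3}.$$
By (1), $b\le Cd$. Hence $M\le Cd$ and $d/R^2+Rb\le C\bar\Lambda$. Moreover,
$$\bar\Lambda\le C\,3^{\log^*d}\Lambda_d,\qquad \bar\Lambda^{2/3}\le C\,2^{\log^*d}\Lambda_d^{2/3}. \tag{2}$$

The *$0$-median* of a single number is that number. The *$(l+1)$-median* of a word of length $b_{l+1}$ is the median of the $l$-medians of its $2h_l-1$ consecutive subwords of length $b_l$.

Each follower listens only to its parent in the spanning tree. A follower at depth $p+1$ has *position* $p$. Followers at position $0$ are called *sources*. The *level* of a position $p\ge1$ is the largest $l\le\rho$ such that $L_l$ divides $p$. For a given link, write $\pi(v)=1-\mathcal F(\mathcal B_{ij}-v)$. On $[-\mathcal W-1,\mathcal W+1]$ we have $\pi'\ge f_*:=\mathcal F'(\mathcal B+\mathcal W+1)$.

The algorithm runs in epochs, each with five steps.

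1. **Start.** An epoch has $3M$ slots of $\ell$ time steps, so its length is $T=3M\ell$. The integer $\ell$ is large enough that $A=2^{10}/(f_*\sqrt\ell)\le1$. For $0\le\lambda<R$, the alphabet $\mathcal A_\lambda$ is $A(\mathbb Z+\lambda/R)\cap[-\mathcal W-1,\mathcal W+1]$. The seed $\omega$ is uniform on $\{0,\dots,M-1\}$.
2. **Observation.** Each source chooses $y\in[-\mathcal W,\mathcal W]$ with $\pi(y)$ nearest to the mean of its bits in the first $M$ slots. Let $q_\lambda$ be the largest letter of $\mathcal A_\lambda$ not exceeding $y$.
3. **Relay.** To *display* a letter is to hold the state at that value for one slot. After $M+\omega$ slots, a source displays each of $q_0,\dots,q_{R-1}$ for $b$ consecutive slots. A child reads each slot as the letter $v$ of the relevant alphabet with $\pi(v)$ nearest to the mean of its bits, breaking ties downward. A follower of level $l$ cuts the letters it reads into words of length $b_l$. It displays the $l$-median of each word $b_l$ times, starting $b_l$ slots after its parent.
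4. **Estimation.** Each follower lets $\hat q_\lambda$ be the $\rho$-median of the $b$ letters it read from $\mathcal A_\lambda$. A source takes $\hat q_\lambda=q_\lambda$. The estimate is $z=A/2+R^{-1}\sum_\lambda\hat q_\lambda$.
5. **Control.** When it is not displaying, a follower holds the estimate from the preceding epoch (zero in the first epoch). The input $u_i(k)$ is the difference of consecutive prescribed states.

By (1), position $p$ starts at most $\sum_lb_l\,p/L_l\le2p$ slots after its source, so the relay ends within the epoch. The schedule does not depend on the bits, and every operation is nondecreasing. Thus the algorithm is order-preserving.

**Lemma 1.** Condition on $\omega$ and $y$. Every letter $v\in\mathcal A_\lambda$ displayed in Step 3 satisfies $E(v-q_\lambda)^2\le A^2$. Every follower has $E(\hat q_\lambda-q_\lambda)^2\le A^2/d$.

**Lemma 2.** Suppose that two consecutive epochs have length at least $T$, and that $r$ stays in an interval of length $V$ during them. Then at every time $k$ of the second epoch,
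$$\max_iE\big(x_i(k)-r(k)\big)^2\le C\big(V^2+\bar\Lambda/T\big).$$

The lower bound rests on two further lemmas. The first says that a nondecreasing function cannot make a large jump without missing the identity over a long range.

**Lemma 3.** Let $\mu_0,\dots,\mu_K$ be laws on $\mathbb R$ with $\int(x-m\Delta)^2d\mu_m\le D$, and let $s=K\Delta$. For each $m<K$, let $(X_m,X_m')$ be any coupling of $\mu_m$ and $\mu_{m+1}$ with $X_m\le X_m'$. Then
$$\frac1K\sum_{m<K}E\min\{X_m'-X_m,\,s\}^3\le48\,\Delta\,(D+\Delta^2).$$

Let $d_0$ be a large absolute constant, fixed in Appendix D. Put $J=\lfloor d/2\rfloor$ if $d\ge d_0$, and $J=1$ otherwise. Given integers $k_0\le t_0<\dots<t_J$, let $I_a=[t_a,t_{a+1})$. A *ladder* of step $\Delta$ and span $s=K\Delta$ is a family of references
$$r_0\le r_0'\le r_1\le r_1'\le\dots\le r_K$$
such that:

- all of them coincide before $k_0$, and $r_m'=r_m$ before $t_0$;
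- $r_m(t)=m\Delta$ for $t_0\le t\le t_J$;
- $r_m'(t_J)=(m+1)\Delta$.

**Lemma 4.** Let Assumptions 1′ and 2 hold, and let the protocol be order-preserving. Fix a longest path from the leader. Suppose that under every reference of a ladder, every follower on this path has mean square error at most $D(t)$ for $t_0\le t\le t_J$. Suppose that $D$ is nonincreasing, that $D(t_J)=\Delta^2/32$, and that
$$2\cdot10^4\,d\,\Delta\sum_{t_0\le t<t_J}D(t)\le s^3. \tag{3}$$
Then
$$\Delta\sum_{a<J}\Big(\sum_{t\in I_a}D(t)^{2/3}\Big)^{3/2}\ge c\ln(d+1). \tag{4}$$

Lemmas 1–4 are proved in Appendices A–D.

**Theorem 1 (Convergence rate).** Under Assumptions 1, 2 and 3, the epoch lengths can be chosen so that
$$\limsup_{k\to\infty}k^{2(1+\varepsilon)/3}\mathcal E(k)\le C\,2^{\log^*d}\Lambda_d^{2/3}\quad\text{if }\varepsilon<\tfrac12,$$
$$\limsup_{k\to\infty}k\,\mathcal E(k)\le C\,3^{\log^*d}\Lambda_d\quad\text{if }\varepsilon\ge\tfrac12 .$$

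*Proof.* The class shrinks as $\varepsilon$ grows, so assume $\varepsilon\le1/2$. Put $T(k)=\min\{k,(\bar\Lambda k^{2+2\varepsilon})^{1/3}\}$. An epoch starting at time $k$ uses the least admissible $\ell$ with $3M\ell\ge T(k)$.

For large $k$, the epoch containing $k$ and its predecessor start no earlier than $k/9$. Their lengths lie between $T(k)/9$ and $2T(k)$. Hence $V^2\le CT(k)^2k^{-2-2\varepsilon}\le C\bar\Lambda/T(k)$. Lemma 2 gives $\mathcal E(k)\le C\bar\Lambda/T(k)$, and (2) completes the proof. ∎

**Theorem 2 (Lower bound).** Under Assumptions 1′, 2 and 3, every order-preserving protocol satisfies
$$\limsup_{k\to\infty}k\,\mathcal E(k)\ge c\,\Lambda_d, \tag{5}$$
even if $\mathcal C$ is reduced to the constant references. If $\varepsilon<1/2$, it also satisfies
$$\limsup_{k\to\infty}k^{2(1+\varepsilon)/3}\mathcal E(k)\ge c\,\Lambda_d^{2/3}. \tag{6}$$

*Proof.* For any $k_1\ge k_0$ there is $s_0\in(0,\mathcal W]$ with the following property. If a reference with values in $[0,s_0]$ is replaced by zero before $k_1$, the mean square errors on the path at times $k\ge k_1$ at most double. Indeed, the probability of a bit history on the path changes in fewer than $k_1$ factors, and each ratio tends to $1$ as $s_0\to0$. We call this replacement *resetting*. Below, $\kappa\in(0,1]$ is a small constant and $K=\lfloor s_0/\Delta\rfloor$.

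*Proof of (5).* Suppose that $\mathcal E(t)\le\kappa\Lambda_d/(2t)$ for $t\ge k_1$. For a large integer $\tau$, put
$$t_a=k_1+\tau a^3,\qquad D(t)=\kappa\Lambda_d/t,\qquad \Delta^2=32D(t_J).$$
Let $r_m$ be the constant $m\Delta$ after resetting, and let $r_m'=r_{m+1}$. This is a ladder with errors at most $D(t)$.

The left side of (3) is $O(\tau^{-1/2}\ln\tau)$, so (3) holds for large $\tau$. We have $\sum_{t\in I_a}t^{-2/3}\le3\tau^{1/3}$ and $t_J\ge\tau J^3$. So the left side of (4) is at most
$$C\Delta J\kappa\Lambda_d\,\tau^{1/2}\le C(\kappa\Lambda_d)^{3/2}J^{-1/2}\le C\kappa^{3/2}\ln(d+1).$$
For small $\kappa$ this contradicts Lemma 4.

*Proof of (6).* For a speed $\delta>0$, define
$$D(t)\equiv D=\kappa(\delta\Lambda_d)^{2/3},\quad \Delta^2=32D,\quad \tau=\lceil\Delta/(\delta J)\rceil,\quad t_a=t_0+a\tau. \tag{7}$$
Let $\phi$ be zero before $t_0$, rise linearly to $\Delta$ on $[t_0,t_J]$, and then stay constant. Its slope is at most $\delta$. If $\delta d^5$ is small enough in terms of $\kappa$, then $\tau\le2\Delta/(\delta J)$, and
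$$\text{left side of (3)}\le Cd\,\Delta^4/\delta\le C(\delta d^5)^{1/3}, \tag{8}$$
$$\text{left side of (4)}=\Delta JD\tau^{3/2}\le C\Delta^{9/2}\delta^{-3/2}J^{-1/2}\le C\kappa^{9/4}\ln(d+1). \tag{9}$$

Suppose that $\mathcal E(t)\le\frac\kappa4\Lambda_d^{2/3}t^{-2(1+\varepsilon)/3}$ for $t\ge k_1$. Take $t_0$ large and $\delta=(2t_0)^{-1-\varepsilon}$. Since $\varepsilon<1/2$, we have $t_J-t_0=O(\delta^{-2/3})=o(t_0)$. So the references $m\Delta$ ($m\le K$) and $m\Delta+\phi$ ($m<K$) belong to $\mathcal C$. After resetting, they form a ladder with errors at most $D$. By (8), condition (3) holds for large $t_0$. For small $\kappa$, (9) contradicts Lemma 4. ∎

**Remark 1.** By Proposition 1, Theorem 2 applies to CRS with any $\beta$. It also applies to every version of CRS with other nonnegative gains that tend to zero.

## IV. The Reference State Is Bounded

**Assumption 4.** For a given $\delta>0$, the class $\mathcal C$ consists of all references with $|r(k)|\le\mathcal W$ and $|f(k)|\le\delta$.

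Here the algorithm of Section III is run with a constant epoch length.

**Theorem 3.** Let Assumptions 2 and 4 hold, with $\delta\le cd^{-5}$.

(i) Under Assumption 1, the algorithm achieves
$$\limsup_{k\to\infty}\mathcal E(k)\le C\,2^{\log^*d}(\delta\Lambda_d)^{2/3}.$$

(ii) Under Assumption 1′, every order-preserving protocol satisfies
$$\limsup_{k\to\infty}\mathcal E(k)\ge c\,(\delta\Lambda_d)^{2/3}=c\,\delta^{2/3}d^{2/9}\ln^{4/9}(d+1).$$

*Proof.* (i) Take $\ell=\lceil(\bar\Lambda/\delta^2)^{1/3}/(3M)\rceil$. The bound on $\delta$ ensures that $A\le1$ and that $T$ is within a factor $2$ of $(\bar\Lambda/\delta^2)^{1/3}$. Apply Lemma 2 with $V=2\delta T$, and then (2).

(ii) Use the parameters (7), and suppose that $\mathcal E(t)\le D$ for $t\ge k_1$. Let $K=\lfloor\mathcal W/\Delta\rfloor$. The bound on $\delta$ gives $s\ge\mathcal W/2$.

Let $\chi$ be zero up to $k_0$, rise to $1$ with slope at most $\delta/\mathcal W$, and then stay constant. Choose $t_0\ge k_1$ after this rise. The references $r_m=m\Delta\chi$ and $r_m'=r_m+\phi$ belong to $\mathcal C$ and form a ladder. By (8), condition (3) holds. For small $\kappa$, (9) contradicts Lemma 4. ∎

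**Remark 2.** The seed only randomizes the times at which a follower leaves its estimate to display letters. A follower displays during $Rb$ of the $3M$ slots. So with a fixed seed, the bound of Lemma 2 still holds for the error averaged over an epoch.

## V. An Example

The lower bounds fail if the sources alone are exempted from order preservation. On a path there is only one source.

**Proposition 2.** Let Assumptions 1 and 2 hold, and put $\Lambda^\circ=4^{\log^*d}\ln^2(d+1)$. There are protocols, order-preserving at every follower other than the sources, such that

- $\limsup_k k\,\mathcal E(k)\le C\Lambda^\circ$ under Assumption 3 with $\varepsilon\ge1/2$;
- $\limsup_k k^{2(1+\varepsilon)/3}\mathcal E(k)\le C(\Lambda^\circ)^{2/3}$ under Assumption 3 with $\varepsilon<1/2$;
- $\limsup_k\mathcal E(k)\le C(\delta\Lambda^\circ)^{2/3}$ under Assumption 4 with $\delta\le cd^{-5}$.

*Proof.* Take $R=1+\lceil\log_2d\rceil$ and $M=2d+Rb$, and use the alphabet $\mathcal A_0$ for every $\lambda$. A source sets $q_0=A\lfloor y/A\rfloor$. For $\lambda\ge1$ it sets $q_\lambda=q_0+A\theta_\lambda$, where $\theta_\lambda$ is the $\lambda$th binary digit of the fractional part of $y/A$. Step 4 uses the convex combination
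$$z=2^{1-R}\hat q_0+\sum_{\lambda=1}^{R-1}2^{-\lambda}\hat q_\lambda .$$
With $q_\lambda$ in place of $\hat q_\lambda$, this is within $A/d$ of $y$. Lemma 1 is unchanged, so $E(z-y)^2\le4A^2/d$. Appendix B then gives Lemma 2 with $Rb\le C\Lambda^\circ$ in place of $\bar\Lambda$. Choose the epochs as in Theorems 1 and 3, with $\Lambda^\circ$ in place of $\bar\Lambda$. ∎

## VI. Conclusions

On directed trees of depth $d$, the optimal error of order-preserving tracking is governed by $(d\ln^2d)^{1/3}$, for both convergent and slowly varying bounded references. No order-preserving refinement of the algorithms in [8] can remove this factor. Two questions remain open. The bounds differ by a factor $O(3^{\log^*d})$, and the lower bound is not proved for topologies in which followers also observe their children.

## Appendix A: Proof of Lemma 1

Measure errors in units of $A$, so that they are integers. We prove the following claim by induction on $l$.

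*Suppose that $L_l$ divides $p$, and that position $p$ displays a constant word $(v,\dots,v)$ in one of its blocks of length $b_l$. For $1\le j\le L_l$, the $l$-median of the corresponding word read at position $p+j$ has mean square error at most $2^{-\alpha_l}$ about $v$.*

For $l=0$, let $\bar Z$ be the mean of the $\ell$ bits, and let $\hat v$ be the letter read. Then $f_*|\hat v-v|\le2|\bar Z-\pi(v)|$. Hence $E(\hat v-v)^2\le1/(f_*^2\ell)=2^{-20}A^2$.

For the step from $l$ to $l+1$, note that positions strictly between $p$ and $p+j$ have level at most $l$. They process the $2h_l-1$ subwords separately, with independent noises. Each subword crosses at most $4h_l$ stretches covered by the induction hypothesis. By Minkowski's inequality, its $l$-median at $p+j$ has mean square error at most $\eta=16h_l^22^{-\alpha_l}$. The choice of $h_l$ gives $4\eta\le2^{-\alpha_l/2}$.

Let $W$ be the median of these independent errors. If $|W|\ge u$, at least $h_l$ of them have modulus at least $u$. So
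$$P(|W|\ge u)\le2^{2h_l-1}(\eta/u^2)^{h_l},$$
$$EW^2=\sum_{u\ge1}(2u-1)P(|W|\ge u)\le(4\eta)^{h_l}\le2^{-\alpha_{l+1}}.$$
This proves the claim.

The estimate $\hat q_\lambda$ results from at most $d$ stretches of level $\rho$. Its root mean square error is therefore at most $d\,2^{-\alpha_\rho/2}\le2^{-10}d^{-1/2}$.

For a displayed letter, write $p=\sum_lp_lL_l$ with $p_l<4h_l$ for $l<\rho$. The letter results from $p_\rho$ full stretches of level $\rho$, then $p_{\rho-1}$ of level $\rho-1$, and so on. Its root mean square error is at most
$$2^{-10}+\sum_{l<\rho}4h_l2^{-\alpha_l/2}\le2^{-10}+\sum_{l<\rho}2^{-\alpha_l/4-1}\le1 .\qquad∎$$

## Appendix B: Proof of Lemma 2

In either epoch, the mean of the bits in Step 2 has variance at most $C/T$. Its expectation is $\pi(\bar r)$ for some $\bar r$ within $V$ of $r(k)$. Hence $E(y-r(k))^2\le C(V^2+1/T)$. In either epoch, $A^2\le CM/T$.

The numbers $q_\lambda$ are the $R$ largest points of $(A/R)\mathbb Z$ not exceeding $y$. So $A/2+R^{-1}\sum q_\lambda$ is within $A/(2R)$ of $y$. By Lemma 1,
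$$E\big[(z-y)^2\mid\omega\big]\le CA^2(R^{-2}+d^{-1}).$$
A displayed letter $v$ satisfies $E[(v-y)^2\mid\omega]\le4A^2$.

Whether a follower is displaying at time $k$ depends only on $\omega$, and it has probability at most $Rb/M$. The error is therefore at most
$$C\Big(V^2+\frac1T+\frac MT\Big(\frac1{R^2}+\frac1d+\frac{Rb}M\Big)\Big)\le C\Big(V^2+\frac{\bar\Lambda}T\Big).\qquad∎$$

## Appendix C: Proof of Lemma 3

Glue the couplings into a Markov chain $X_0\le X_1\le\dots\le X_K$. Put $e_m=X_m-m\Delta$ and $g_m=X_{m+1}-X_m$, so that $e_{m+1}=e_m-\Delta+g_m$.

Let $\psi(e)=\int_0^e\min\{v^2,s^2\}\,dv$. Then $|\psi(e)|\le se^2$. Over any interval of length $g$, the function $\psi$ increases by at least $\min\{g,s\}^3/12$. Passing from $e_m$ to $e_m-\Delta$, and then to $e_{m+1}$, gives
$$\psi(e_{m+1})-\psi(e_m)\ge\tfrac1{12}\min\{g_m,s\}^3-\Delta(|e_m|+\Delta)^2 .$$
Sum over $m$ and take expectations:
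$$\tfrac1{12}\sum_{m<K}E\min\{g_m,s\}^3\le2sD+K\Delta(2D+2\Delta^2).$$
Since $s=K\Delta$, the lemma follows. ∎

## Appendix D: Proof of Lemma 4

We couple two copies of the system and follow their deepest disagreement, in the spirit of disagreement percolation [12]. We then compare the costs of stopping it at many different barriers, as in the proof of Fano's inequality [10].

Label the followers on the path $1,\dots,d$, and the leader $0$. By Chebyshev's inequality, an error of at least $\Delta/2$ at time $t_J$ has probability at most $1/8$. Hence, in every coupling of the systems under $r_m$ and $r_m'$,
$$P\big(x_d(t_J)\ne x_d'(t_J)\big)\ge3/4. \tag{10}$$

Let $\mu,\mu'$ be the laws of the bits that two given state sequences $x,x'$ produce on one link, and put $g^2=\sigma^{-2}\sum_t(x'(t)-x(t))^2$. Data processing from the Gaussian observations and Pinsker's inequality give
$$\mathrm{KL}(\mu\|\mu')\le g^2/2,\qquad \mathrm{TV}(\mu,\mu')\le g/2. \tag{11}$$

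If $d<d_0$, apply (10) and (11) to the leader's link. This gives $\Delta^2(t_1-t_0)\ge\sigma^2$. The left side of (4) is then at least $\sigma^3/32$, which suffices. From now on $d\ge d_0$.

**Step 1: Choice of a pair of references.** Let $\Gamma_{m,j}(t)$ be the supremum of $E\min\{X''-X,s\}^3$ over all couplings with $X\le X''$ of the laws of $x_j(t)$ under $r_m$ and $r_{m+1}$. By Lemma 3 and $\Delta^2\le32D(t)$,
$$\frac1K\sum_m\Gamma_{m,j}(t)\le1584\,\Delta D(t).$$
For $1\le j<d$ and $a<J$, put
$$\gamma_{m,j,a}=\sigma^{-3}\Big(\sum_{t\in I_a}\Gamma_{m,j}(t)^{2/3}\Big)^{3/2}.$$
By Minkowski's inequality in $L^{3/2}$, the average of $\gamma_{m,j,a}$ over $m$ is at most $1584\,\sigma^{-3}\Delta\big(\sum_{t\in I_a}D(t)^{2/3}\big)^{3/2}$.

By Markov's inequality, there is an $m$ for which both sums below are at most three times their averages. Fix it and drop it from $\Gamma$ and $\gamma$. Using (3),
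$$\sum_{j,t}\Gamma_j(t)\le\frac{s^3}4,\qquad G:=\sum_{j,a}\gamma_{j,a}\le Cd\,\Delta\sum_a\Big(\sum_{t\in I_a}D(t)^{2/3}\Big)^{3/2}. \tag{12}$$
It remains to prove that $G\ge c\,d\ln(d+1)$.

**Step 2: The coupling $P$.** Run a lower copy $x$ under $r_m$ and an upper copy $x'$ under $r_m'$. Give them the same seed and the same bits before $t_0$.

The *cell* $(j,a)$ consists of the bits sent from $j$ to $j+1$ during $I_a$. Generate the cells in order of increasing $a$, and for each $a$ in order of increasing $j$. There are no backward edges, so the earlier cells determine $x_j$ and $x_j'$ on $I_a$. They therefore determine the two conditional laws $\mu,\mu'$ of the cell.

If all earlier bits are ordered, order preservation gives $x_j\le x_j'$. Then $\mu'$ stochastically dominates $\mu$, and so $\mu'-\mu\wedge\mu'$ dominates $\mu-\mu\wedge\mu'$. Strassen's theorem [13] says that two stochastically ordered measures of equal mass on a finite partially ordered set have an ordered coupling. Hence we can draw the contents $(w,w')$ of the cell with marginals $\mu,\mu'$, with $w\le w'$, and with diagonal part $\mu\wedge\mu'$. Call the resulting law $P$.

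**Step 3: The walk.** Call a cell $(j,a)$ *bad* if $x_j'(t)-x_j(t)>s$ for some $t\in I_a$. Define a walk that starts at $(1,0)$. It stops at $(j,a)$ if $j=d$, if $a=J$, or if the cell is bad. Otherwise it *visits* the cell, and moves to $(j+1,a)$ if $w\ne w'$ and to $(j,a+1)$ if $w=w'$. Whether a cell is visited is known before the cell is generated.

The *height* of $(j,a)$ is $j-1-a$. It starts at $0$ and changes by $\pm1$ at each move. Let $H$ be the greatest height of a visited cell, with $H=-1$ if there is none.

When the walk is at $(j,a)$, the copies agree in all cells $(j',a')$ with $j'\ge j$ and $a'<a$. This follows by induction. If they also agree in $(j,a)$, then follower $j+1$ has equal states on $I_a$. So they agree in $(j+1,a)$, and so on down the path.

In particular, $x_d(t_J)=x_d'(t_J)$ if the walk stops with $a=J$. If it stops with $j=d$, then $H\ge d-1-J\ge J-1$.

**Step 4: Barriers.** For $1\le\nu\le J-1$, define $Q_\nu$ like $P$, with one change. At a visited cell of height $\nu$, draw $w$ from $\mu$ and set $w'=w$. The bits remain ordered, and the walk never rises above $\nu$.

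Under $P$ and under every $Q_\nu$,
$$E\min\{x_j'(t)-x_j(t),\,s\}^3\le\Gamma_j(t). \tag{13}$$
To see this, add a third copy $x''$ under $r_{m+1}$. Before $t_0$ it uses the same seed and noises as the others. Its bits then equal theirs before $k_0$ and dominate theirs afterwards. In each later cell, the conditional law of $w'$ is $\mu$ or $\mu'$. Both are dominated by the conditional law $\mu''$ of the third copy, so we can draw $w''\ge w'$ with law $\mu''$. Then $x$ and $x''$ have exactly the laws of the system under $r_m$ and $r_{m+1}$, and $x\le x'\le x''$. This proves (13).

By (12) and (13), a bad cell with $j\ge1$ exists with $P$-probability at most $1/4$. With (10) and Step 3, this gives $P(H\ge J-1)\ge1/2$. The laws $P$ and $Q_\nu$ agree until the first visit at height $\nu$. Hence
$$Q_\nu(H=\nu)=P(H\ge\nu)\ge1/2 .$$
By data processing, $\mathrm{KL}(Q_\nu\|P)\ge\frac12\ln\frac1{P(H=\nu)}-\ln2$. The events $\{H=\nu\}$ are disjoint, so Jensen's inequality gives
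$$\sum_{\nu=1}^{J-1}\mathrm{KL}(Q_\nu\|P)\ge\frac{J-1}2\ln\frac{J-1}4. \tag{14}$$

**Step 5: The cost of a barrier.** Let $G_i$ be the sum of $\gamma_{j,a}$ over the cells of height $i$. It does not depend on $\nu$. Fix $\nu$, and take expectations under $Q_\nu$. Let $N_i$ be the expected number of visited cells of height $i$, and let $U_i$ be the expected number of upward moves from them.

Define $g$ for each cell as in (11). Visited cells are not bad, so (13) and Minkowski's inequality give $E[g^3;\,(j,a)\text{ is visited}]\le\gamma_{j,a}$. By Hölder's inequality,
$$E\sum_{\text{visited cells of height }i}g^{\,\theta}\le G_i^{\theta/3}N_i^{1-\theta/3}\le\tfrac\theta3G_i+\big(1-\tfrac\theta3\big)N_i,\qquad\theta=1,2. \tag{15}$$
An upward move has conditional probability at most $g/2$. So $U_i\le G_i/6+N_i/3$.

For $i\ge1$, the walk reaches height $i$ by moving up from $i-1$ or down from $i+1$. Each downward move from $i+1$ follows a distinct upward move from $i$. Thus $N_i\le U_{i-1}+U_i$, which rearranges to
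$$N_i\le\tfrac12N_{i-1}+\tfrac14(G_{i-1}+G_i).$$
Since $N_0\le J$,
$$N_\nu\le2^{-\nu}J+\tfrac14\sum_{i=1}^\nu2^{i-\nu}(G_{i-1}+G_i). \tag{16}$$
The right sides of (16) sum over $\nu$ to at most $J+G$.

At a visited cell of height $\nu$, the conditional divergence of $Q_\nu$ from $P$ is
$$\sum_w\mu(w)\ln\frac{\mu(w)}{\min\{\mu(w),\mu'(w)\}}\le\mathrm{KL}(\mu\|\mu')+\mathrm{TV}(\mu,\mu')\le\frac{g^2+g}2,$$
where we used $\mu\ln(\mu'/\mu)\le\mu'-\mu$. At every other cell it is zero. The chain rule and (15) give $\mathrm{KL}(Q_\nu\|P)\le(G_\nu+N_\nu)/2$. Summing with (16),
$$\sum_{\nu=1}^{J-1}\mathrm{KL}(Q_\nu\|P)\le G+J/2 .$$
Together with (14), this yields $G\ge\frac14J\ln J$ once $d_0$ is a large enough absolute constant. Now (12) gives (4). ∎

## References

[1] B. Bamieh, M. R. Jovanović, P. Mitra and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Autom. Control*, vol. 57, 2012.

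[2] F. Lin, "Performance of leader-follower multi-agent systems in directed networks," arXiv:1606.02269.

[3] A. Farnam and A. Sarlette, "Towards a comprehensive impossibility result for string stability," arXiv:1804.04858.

[4] Y. Polyanskiy and Y. Wu, "Dissipation of information in channels with input constraints," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[5] S. Rajagopalan and L. Schulman, "A coding theorem for distributed computation," in *Proc. ACM STOC*, 1994.

[6] Y. H. Ling and J. Scarlett, "Simple coding techniques for many-hop relaying," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[7] T. Wang, H. Zhang and Y. Zhao, "Consensus of multi-agent systems under binary-valued measurements and recursive projection algorithm," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[8] T. Wang, Z. Qiu, X. Lu and Y. Zhao, "Consensus tracking control of multi-agent systems with a time-varying reference state under binary-valued communication," arXiv:2503.15955.

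[9] D. Angeli and E. D. Sontag, "Monotone control systems," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[10] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[11] V. K. Goyal, "Multiple description coding: Compression meets the network," *IEEE Signal Process. Mag.*, vol. 18, 2001.

[12] J. van den Berg and C. Maes, "Disagreement percolation in the study of Markov fields," *Ann. Probab.*, vol. 22, 1994.

[13] V. Strassen, "The existence of probability measures with given marginals," *Ann. Math. Statist.*, vol. 36, 1965.
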